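# Tight Convergence Rates of Federated Error Feedback with Heavy-Sign Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2022) equip their federated error feedback scheme, Fed-EF, with the heavy-Sign compressor, which keeps the largest $k$-fraction of $d$ coordinates and sends their signs. Their guarantee, like later ones, measures the compressor by a contraction constant. We determine how fast Fed-EF actually converges with this compressor, for every $k$. The answer depends on $\rho=\min\{k,d^{-1/2}\}$, and the best contraction constant is of order $\rho^2$. For $L$-smooth non-convex losses with initial gap $\Delta_f$ and exact gradients, the optimally tuned rate is $\Theta(L\Delta_f/(\rho^2T))$.

For strongly convex losses, contraction gives the wrong answer. With a large condition number $\kappa$, optimally tuned Fed-EF needs $\Theta(\kappa/\rho)$ rounds per halving of the error, whereas $\kappa/\rho^2$ is the best bound that contraction can give. The upper bound allows noisy, heterogeneous clients, up to an error floor. The lower bound comes from periodic orbits on losses of condition number at most three.

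In particular, sending $\sqrt d$ signs per round attains the same worst-case rate as sending all $d$. When $k\gg d^{-1/2}$, error feedback is also provably faster than direct compression, even for one client without noise.

## 1 Introduction

In federated learning (FL), $n$ clients and a server minimize
$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d, \tag{1}$$
and the clients compress their messages to save bandwidth. With error feedback (EF), each client stores what compression has discarded and adds it to its next update.

**FL with heavy-Sign compression.** Li and Li (2022) analyze such a scheme, Fed-EF, and define heavy-Sign as TopK followed by scaled Sign. In several of their experiments it cuts communication more than a hundredfold at no cost in accuracy. They also report that the best learning rates are usually those of full-precision training.

Their theory is much more cautious. They prove $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ with $\delta=k/d$, the product of the constants of the two ingredients. Their Theorem 2 then requires an effective learning rate $\gamma\lesssim\delta^2/L$.

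**Our contributions.** We ask two questions. *(i) How far can the guarantee for heavy-Sign be improved? (ii) Does the contraction constant determine the answer?* Put $\rho=\min\{k,d^{-1/2}\}$.

- We show that Fed-EF is stable for $\gamma\le c\rho/L$ and can cycle for every $\gamma\ge C\rho/L$. The threshold is of the order of the square root of the best contraction constant.
- For strongly convex losses with $\kappa\ge1/(k\rho)$, the best worst-case linear rate is $1-\Theta(\rho/\kappa)$. Without EF, no learning rate does better than $1-4/(\kappa kd)$.
- For non-convex losses, the factor $d^2/k^2$ of Li and Li improves to $\rho^{-2}=\max\{d,k^{-2}\}$. No constant learning rate improves it further.

The table gives orders of magnitude for identical clients with exact gradients.

| Analysis | Largest $\gamma L$ | Non-convex rate, in units of $L\Delta_f/T$ | Rounds per halving, large $\kappa$ |
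|---|---|---|---|
| Li and Li (2022) | $k^2/d^2$ | $d^2/k^2$ | not treated |
| Best contraction analysis, with $\delta=k/d$ | $k/d$ | $d/k$ | $\kappa d/k$ |
| The same, with the optimal $\delta$ | $\rho^2$ | $\rho^{-2}$ | $\kappa/\rho^2$ |
| **This paper, upper and lower bounds** | $\rho$ | $\rho^{-2}$ | $\kappa/\rho$ |

## 2 Background and Related Work

**Error feedback.** EF was brought to distributed training by Seide et al. (2014). It was analyzed through virtual iterates by Stich et al. (2018) and, for scaled Sign, by Karimireddy et al. (2019). For a $\delta$-contractive compressor, the known guarantees take $\gamma\lesssim\delta/L$ and give the terms $L\Delta_f/(\delta T)$ and $\kappa/\delta$ (Stich and Karimireddy, 2020; Beznosikov et al., 2020; Stich, 2020).

Basu et al. (2019) and Sattler et al. (2020) combine TopK with signs under a different normalization. Successors of Fed-EF (Huang et al., 2023; Redie et al., 2026) change the algorithm and keep the contraction model.

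**Tight analyses.** Berg Thomsen et al. (2025, 2026) compute the worst-case rate of EF over all $\delta$-contractive compressors on strongly convex problems. It is $1-\Theta(\delta/\kappa)$. They also show that, for one client, direct compression beats EF over this class. An improvement must therefore use more about the compressor than $\delta$.

**Proof techniques.** Our upper bound pairs the compressor's output with a filtered input. This is the multiplier idea of Zames and Falb (1968), used in optimization by Lessard et al. (2016). Reading the accumulator as a momentum with a non-quadratic kinetic energy parallels Maddison et al. (2018).

Excluding fast rates by cycles follows the work of Goujaud et al. (2023) on the heavy-ball method. Fitting a loss to a prescribed trajectory follows Taylor et al. (2017) and Drori and Shamir (2020). What we add is the inequality of Lemma 1 and the trajectories in Appendices A.4 and A.5.

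## 3 Fed-EF with Heavy-Sign Compression

### 3.1 The Heavy-Sign Compressor

Let $J=kd\in\{1,\dots,d\}$. Write $\|v\|$ for the Euclidean norm and $\|v\|_{(J)}$ for the sum of the $J$ largest moduli of the entries of $v$. Put $\Phi(v)=\|v\|_{(J)}^2/d$. The constants $c,C,d_0$, and those hidden in $\lesssim$, $O$ and $\Theta$, are absolute.

**Definition 1 (Heavy-Sign).** Select the $J$ entries of $v$ of largest modulus. Set $\mathcal C(v)_j=s\,\mathrm{sign}(v_j)$ on them, where $s=\|v\|_{(J)}/d$, and set $\mathcal C(v)_j=0$ elsewhere.

Ties go to the lowest index. A selected entry carries one sign bit, so a selected zero has sign $+1$. This is the compressor of Li and Li with one group, and $k=1$ gives their Sign.

**Proposition 1.** For every $v$,
$$\|v-\mathcal C(v)\|^2=\|v\|^2-(2-k)\Phi(v),\qquad \Phi(v)\ge\rho^2\|v\|^2. \tag{2}$$
The optimal contraction constant is $\delta=(2-k)\rho^2$.

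*Proof.* The identity follows from $\langle\mathcal C(v),v\rangle=ds^2$ and $\|\mathcal C(v)\|^2=Js^2$. Let $m$ be the $J$-th largest modulus, and write $v=w+r$, where $r$ is $v$ clipped to $[-m,m]^d$. Then $\|v\|_{(J)}=\|w\|_1+Jm$, so
$$\|v\|\le\|w\|_1+\sqrt d\,m\le\max\{1,\sqrt d/J\}\,\|v\|_{(J)}.$$
This is the inequality in (2). Either a basis vector or the all-ones vector attains it. ∎

### 3.2 Fed-EF Algorithm

We study Fed-EF-SGD with full participation. In round $t$, client $i$ takes $K$ local SGD steps of size $\eta_l$ from $\theta_t$, with stochastic gradients $g_{t,i}^{(1)},\dots,g_{t,i}^{(K)}$. Since $\mathcal C$ is positively homogeneous, the global learning rate $\eta$ can be moved inside it. With $a_{t,i}=\eta\eta_l\sum_jg_{t,i}^{(j)}$, the algorithm is
$$v_{t,i}=e_{t,i}+a_{t,i},\quad u_{t,i}=\mathcal C(v_{t,i}),\quad e_{t+1,i}=v_{t,i}-u_{t,i},\quad \theta_{t+1}=\theta_t-\frac1n\sum_iu_{t,i}. \tag{3}$$
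The effective learning rate is $\gamma=\eta\eta_lK$.

## 4 Theoretical Results

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f^*=\inf f$ is finite.

**Assumption 2 (Bounded variance).** Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Moreover, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$ for all $\theta$.

We do not need the compression discrepancy assumption of Li and Li. Write $\Delta_f=f(\theta_1)-f^*$. Our lower bounds already hold in the *exact setting*, where $f_i=f$, $\sigma=0$ and $K=1$.

In that setting, for $\kappa=L/\mu$, define the worst-case linear rate
$$\mathfrak r(\gamma)=\sup\ \limsup_{t\to\infty}\|\theta_t-\theta^*\|^{1/t}.$$
The supremum is over all $\mu$-strongly convex, $L$-smooth $f$, with minimizer $\theta^*$, and over all initial models and accumulators. Berg Thomsen et al. (2025) also take the worst case over all states.

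### 4.1 Convergence without Error Feedback

Let $\mathfrak r_0(\gamma)$ be the corresponding rate for $\theta_{t+1}=\theta_t-\mathcal C(\gamma\nabla f(\theta_t))$.

**Theorem 1 (Direct compression).** If $\kappa\ge4$, then $\mathfrak r_0(\gamma)\ge1-4/(\kappa kd)$ for every $\gamma>0$.

### 4.2 Convergence of Fed-EF: Beyond the Contraction Constant

**Theorem 2 (Non-convex losses).** Under Assumptions 1 and 2, let $e_{1,i}=0$, $\eta\ge1$ and $\gamma\le c\rho/L$. Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\lesssim\Big(1+\frac{\gamma L}{\rho^2}\Big)\Big(\frac{\Delta_f}{\gamma T}+\frac{\sigma^2}K+\sigma_g^2\Big).$$

**Theorem 3 (Strongly convex losses).** Under Assumptions 1 and 2, let $f$ be $\mu$-strongly convex, $K=1$ and $\gamma\le c\rho/L$. There is an integer $W\lesssim1/(\gamma\mu)+\rho^{-2}$ such that, for all initial accumulators and all $j\ge1$,
$$\frac1W\sum_{t=(j-1)W+1}^{jW}\mathbb E[f(\theta_t)-f^*]\le2^{-j}\Big(\Delta_f+\frac1{\gamma n}\sum_i\Phi(e_{1,i})\Big)+\frac{C\gamma}{\rho^2}(\sigma^2+\sigma_g^2).$$

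**Remark 1.** The purpose of these bounds is the range $\rho^2\ll\gamma L\le c\rho$, which contraction analyses cannot reach. For $\gamma L\ll\rho^2$, those analyses have better noise terms.

### 4.3 Lower Bounds for Every Learning Rate

**Theorem 4 (Non-convex lower bound).** Let $d\ge d_0$ and $T\ge\rho^{-4}$. For every $\gamma>0$ there is an $L$-smooth $f$, with $0<\Delta_f<\infty$, on which Fed-EF in the exact setting with $e_{1,i}=0$ satisfies
$$\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2\gtrsim\frac{L\Delta_f}{\rho^2T}.$$

**Theorem 5 (Cycles).** Let $d\ge d_0$. For every $k$ there are $h\in[8\rho,C\rho]$ and an $\frac h2$-strongly convex, $\frac{3h}2$-smooth function $F$ with the following property. For every $\gamma>0$, Fed-EF in the exact setting has a non-constant periodic orbit on $f=F/\gamma$.

**Remark 2.** The orbit starts from a nonzero accumulator $e$. A single client with a zero accumulator enters it with probability $1/2$ if its first gradient alone is perturbed by $\pm e/\gamma$. We do not prove that the orbit is reached from a zero accumulator without noise.

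**Corollary 1 (Tight rates).** Let $d\ge d_0$ and consider the exact setting. For $T\ge\rho^{-4}$, the optimally tuned worst-case value of $\frac1T\sum_t\|\nabla f(\theta_t)\|^2$ is $\Theta(L\Delta_f/(\rho^2T))$. For $\kappa\ge1/(k\rho)$,
$$1-\inf_{\gamma>0}\mathfrak r(\gamma)=\Theta\Big(\frac{\min\{k,d^{-1/2}\}}{\kappa}\Big).$$

*Proof.* Theorems 2 and 3 with $\gamma=c\rho/L$ give the upper bounds. Theorem 4 gives the first lower bound.

For the second, take vectors that are constant on the first $J$ coordinates and zero elsewhere. On them $\mathcal C(v)=kv$. For $\gamma f=\frac b2\|\theta\|^2$, recursion (3) is then linear, with characteristic polynomial
$$p(z)=z^2-(2-k-kb)z+1-k.$$
Let $h$ be as in Theorem 5. There are three cases.

- If $\gamma L\ge4/k$, take $b=\gamma L$. Then $p(-1)<0$, so $\mathfrak r(\gamma)\ge1$.
- If $3h/2\le\gamma L<4/k$, then $\gamma\mu\le4\rho\le h/2$. So $F/\gamma$ belongs to the class, and $\mathfrak r(\gamma)\ge1$.
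- If $\gamma L<3h/2$, take $b=\gamma\mu\lesssim\rho/\kappa\le k\rho^2$. For large $d$ we have $b\le k/4$, so $p(1-2b)\le0<p(1)$. Hence $\mathfrak r(\gamma)\ge1-2b$. ∎

**Discussion.** For $k\le d^{-1/2}$, the complexity $\kappa/k$ equals the known guarantee for TopK with real-valued entries. For $k\ge d^{-1/2}$, it is $\kappa\sqrt d$ regardless of $k$. In the latter range, Theorem 1 shows that EF beats direct compression by a factor of order at least $k\sqrt d$.

Informally, the accumulator has two parts. Entries much larger than the quantization step act as momentum and do not destabilize the iteration. The rest is rounding error, of norm at most $\sqrt d$ steps, and only this part limits the learning rate. A contraction analysis treats both parts as error. The momentum is weakly damped, however, so the gradient can oscillate for a long time. Theorem 4 exploits this.

## 5 Conclusion

We have determined the learning-rate limit and the optimally tuned rates of Fed-EF with heavy-Sign, up to absolute constants, at every sparsity level. The optimal contraction constant predicts the non-convex rate, while its square root gives the learning-rate limit and the strongly convex rate.

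The lower bounds concern this algorithm with constant learning rates. Partial participation, the optimal noise terms, and tightness for $\kappa<1/(k\rho)$ are not settled here.

# Appendix

## A Proof of Convergence Results

Sections A.1 and A.2 derive the upper bounds from the lemmas in Section A.3. Sections A.4 to A.6 prove the lower bounds.

For the upper bounds, write $\operatorname{avg}$ for the average over clients, and set
$$F=\gamma(f-f^*),\quad h=\gamma L,\quad g_t=\nabla F(\theta_t),\quad \xi_{t,i}=a_{t,i}-g_t,\quad s_{t,i}=\|v_{t,i}\|_{(J)}/d.$$
A symbol without its time index denotes the whole sequence. Norms and inner products of sequences are summed over $1\le t\le T$.

### A.1 Proof of Theorem 2: Non-Convex Losses

Since $\eta\ge1$, we have $\eta_lKL\le h\le1/8$. Under this condition, Lemma 3 of Reddi et al. (2021) bounds the client average of the expected squared distance from a local iterate to $\theta_t$ by
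$$5\eta_l^2K(\sigma^2+6K\sigma_g^2)+30\eta_l^2K^2\,\mathbb E\|\nabla f(\theta_t)\|^2.$$
Splitting $\xi_{t,i}$ into noise, heterogeneity and local drift gives
$$\operatorname{avg}\mathbb E\|\xi_{t,i}\|^2\lesssim\gamma^2(\sigma^2/K+\sigma_g^2)+h^2\,\mathbb E\|g_t\|^2.$$
By Lemma 2(b),
$$\mathbb E\|g\|^2\lesssim(1+h/\rho^2)\big(\gamma\Delta_f+T\gamma^2(\sigma^2/K+\sigma_g^2)+h^2\,\mathbb E\|g\|^2\big).$$
Since $(1+h/\rho^2)h^2\le c^2+c^3$, the last term is absorbed for small $c$. Dividing by $\gamma^2T$ finishes the proof. ∎

### A.2 Proof of Theorem 3: Strongly Convex Losses

The virtual iterate $\tilde\theta_t=\theta_t-\operatorname{avg}e_{t,i}$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\operatorname{avg}a_{t,i}$. Convexity and unbiasedness give
$$\mathbb EF(\theta_t)\le\tfrac12\mathbb E\big[\|\tilde\theta_t-\theta^*\|^2-\|\tilde\theta_{t+1}-\theta^*\|^2\big]+\mathbb E\operatorname{avg}\big[\tfrac12\|a_{t,i}\|^2+\langle a_{t,i}-\xi_{t,i},e_{t,i}\rangle\big].$$
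By (2),
$$\|a_{t,i}\|^2+2\langle a_{t,i},e_{t,i}\rangle\le\|e_{t+1,i}\|^2-\|e_{t,i}\|^2+2ds_{t,i}^2.$$
Since $F\ge0$, it follows for every $T'\ge T$ that
$$\sum_{t\le T}\mathbb EF(\theta_t)\le\tfrac12\|\tilde\theta_1-\theta^*\|^2+\mathbb E\operatorname{avg}\Big[\tfrac12\|e_{T'+1,i}\|^2+\sum_{t\le T'}\big(ds_{t,i}^2+\|\xi_{t,i}\|\|e_{t,i}\|\big)\Big]. \tag{4}$$

Let $T\ge\rho^{-2}$, and let $\mathcal E$ be as in Lemma 2 with horizon $2T$. By (2), $\|e_{t+1,i}\|^2\le ds_{t,i}^2/\rho^2$ and $\|e_{1,i}\|^2\le\Phi(e_{1,i})/\rho^2$. Lemma 2(a) therefore gives
$$\operatorname{avg}\sum_{t\le2T+1}\|e_{t,i}\|^2\lesssim\mathcal E/\rho^4.$$
Average (4) over $T<T'\le2T$. By Cauchy–Schwarz, its expectation term is then $O(\mathbb E\mathcal E/\rho^2)$. Its first term is at most $2F(\theta_1)/(\gamma\mu)+\operatorname{avg}\Phi(e_{1,i})/\rho^2$.

Put $\Psi_t=\mathbb E[F(\theta_t)+\operatorname{avg}\Phi(e_{t,i})]$. Since $\Phi(e_{t+1,i})\le4ds_{t,i}^2$, we obtain
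$$\sum_{t\le T}\Psi_t\le W_0\Psi_1+T\nu,\qquad W_0=C\Big(\frac1{\gamma\mu}+\frac1{\rho^2}\Big),\quad \nu=\frac{C\gamma^2(\sigma^2+\sigma_g^2)}{\rho^2}.$$
By conditioning, the same holds from any starting round.

Let $W=\lceil2W_0\rceil$, and let $m_j$ be the mean of $\Psi_t$ over the $j$-th block of $W$ rounds. Then $m_1\le\Psi_1/2+\nu$. Starting from the best round of block $j$ with $T=2W$ gives $m_{j+1}\le m_j/2+2\nu$. Hence $m_j\le2^{-j}\Psi_1+4\nu$, and we divide by $\gamma$. ∎

### A.3 Intermediate Lemmas

Let $\lambda=\rho/64$ and $\beta=1-\lambda$. For sequences on $\mathbb Z$, define
$$(Hq)_t=\lambda\sum_{j\ge0}\beta^jq_{t-j},\qquad (H^*q)_t=\lambda\sum_{j\ge0}\beta^jq_{t+j},\qquad \bar q_t=(Hq)_{t-1}.$$
Sequences are zero outside $[1,T]$ unless stated otherwise.

The squared modulus of the Fourier multiplier of $H$ is $(1+2\beta\lambda^{-2}(1-\cos\phi))^{-1}$. Thus, on $\ell_2(\mathbb Z)$, the sequences $Hq$ and $H^*q$ have the same norm. This norm is at most that of $q$, and it does not increase when $\lambda$ is lowered.

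**Lemma 1 (One client, arbitrary inputs).** Run one client of (3) with any $e_1$ and $a_1,\dots,a_T$. Put $Z^2=\sum_{t\in\mathbb Z}\|(Hu)_t\|^2$ and $Y=\lambda\sqrt d\,\|s\|$. Then
$$\langle u,Ha\rangle\ge\tfrac12Z^2+Y^2-\tfrac14\|a-Ha\|^2-2\Phi(e_1).$$

*Proof.* We may assume $s\ne0$. Write $\Phi=\Phi(e_1)$ and $R=\|a-Ha\|$. We use two facts repeatedly:

- $\langle u_t,y\rangle\le s_t\|y\|_{(J)}$ for every vector $y$;
- $\langle u,\bar q\rangle\le Z\|q\|$ for every sequence $q$ supported on $[1,T]$.

Set $v_t=e_1$ for $t\le0$. Then $a_t=u_{t-1}+v_t-v_{t-1}$ for all $t\le T$, so
$$Ha=\bar u+\lambda(v-\bar v)\quad\text{on }[1,T]. \tag{5}$$
Square $(Hu)_t=\beta\bar u_t+\lambda u_t$ and sum over $\mathbb Z$. This gives $2\beta\langle u,\bar u\rangle=(1+\beta)Z^2-\lambda J\|s\|^2$. Since $1/(2\beta)\le1/2+\lambda$, identity (5) yields
$$\langle u,Ha\rangle\ge Z^2-Y^2+\Gamma,\qquad \Gamma=\lambda\big((d-J/2)\|s\|^2-\langle u,\bar v\rangle\big).$$
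We bound $\Gamma$ in two ways.

**First bound.** By (2), $\|v\|\le Y/(\lambda\rho)$. So the vectors $v_1,\dots,v_T$ contribute at most $YZ/\rho$ to $\lambda\langle u,\bar v\rangle$. The earlier ones contribute
$$\lambda\sum_t\beta^{t-1}\langle u_t,e_1\rangle\le Y\sqrt{\Phi/\lambda}\le\frac{Y^2}{4\lambda}+\Phi.$$
Since $d-J/2\ge d/2$,
$$\Gamma\ge\frac{Y^2}{4\lambda}-\frac{YZ}\rho-\Phi. \tag{6}$$

**Second bound.** For $1\le t\le T$, let $r_t$ be $v_t$ clipped to $[-s_t,s_t]^d$. Then $\lambda\langle u,\bar r\rangle\le YZ$.

Put $w=v-r$ and $P_t=\|w_t\|_{(J)}$. Let $I_t$ be the selected set. For $1\le t<T$,
$$2P_t=\sum_{j\in I_t}(|v_{t,j}|-s_t)+\sum_{j\in I_t}\big||v_{t,j}|-s_t\big|\le(d-J)s_t+ds_{t+1}+\|a_{t+1}\|_{(J)}.$$
Here the second sum equals $\sum_{j\in I_t}|e_{t+1,j}|$, and $e_{t+1}=v_{t+1}-a_{t+1}$. With $A^2=\sum_t\|a_t\|_{(J)}^2$, we get
$$\Big(\sum_{1\le t<T}P_t^2\Big)^{1/2}\le\Pi:=(d-J/2)\|s\|+A/2.$$
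Jensen's inequality gives $\|\bar P\|^2\le\Pi^2+d\Phi/\lambda$. Since $\Pi\ge d\|s\|/2$,
$$\langle u,\bar w\rangle\le\|s\|\|\bar P\|\le\|s\|\Pi+\Phi/\lambda.$$
The leading term of $\Pi$ cancels the leading term of $\Gamma$ exactly, leaving $\Gamma\ge-YZ-YA/(2\sqrt d)-\Phi$. By (5), $A\le\sqrt d\,(R+Z+2Y+\sqrt{\lambda\Phi})$. Therefore
$$\Gamma\ge-\tfrac32YZ-Y^2-\tfrac12Y(R+\sqrt\Phi)-\Phi. \tag{7}$$

**Putting together.** Combine (6) and (7) with weights $32\lambda$ and $1-32\lambda$. This gives
$$\langle u,Ha\rangle\ge Z^2+6Y^2-2YZ-\tfrac12Y(R+\sqrt\Phi)-\Phi.$$
Young's inequality finishes the proof. ∎

**Lemma 2 (All clients).** Let $h\le c\rho$, and put $\mathcal E=F(\theta_1)+\operatorname{avg}\big(\Phi(e_{1,i})+\|\xi_i\|^2\big)$. On every sample path:

(a) $\operatorname{avg}d\|s_i\|^2\lesssim\mathcal E/\rho^2$;

(b) if all $e_{1,i}=0$, then $\|g\|^2\lesssim(1+h/\rho^2)\mathcal E$.

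*Proof.* Let $Z^2$ and $Y^2$ now denote the client averages of the quantities in Lemma 1. Put $u=\operatorname{avg}u_i$ and $\epsilon=h/\lambda\le64c$.

Set $\theta_t=\theta_{T+1}$ for $t>T$, and let $y=H^*\theta$ and $z=H^*u$. For $t\ge1$,
$$y_t-y_{t+1}=z_t,\qquad \theta_t-y_t=\beta z_t/\lambda.$$
We have $\sum_{t\in\mathbb Z}\|z_t\|^2\le Z^2$, and $z_t=\beta^{1-t}z_1$ for $t\le1$. Hence $\|z_1\|^2\le2\lambda Z^2$.

Smoothness and $\|\nabla F\|^2\le2hF$ give
$$F(y_{t+1})\le F(y_t)-\langle g_t,z_t\rangle+\epsilon\|z_t\|^2,$$
$$F(y_1)\le2F(\theta_1)+h\|y_1-\theta_1\|^2\le2\mathcal E+2\epsilon Z^2.$$
Summing, $\langle u,Hg\rangle=\langle z,g\rangle\le2\mathcal E+3\epsilon Z^2$. Also, $\operatorname{avg}\langle u_i,H\xi_i\rangle\le Z\sqrt{\mathcal E}$.

Let $H'$ be the filter with a parameter $\lambda'\le\lambda$, and put $\epsilon'=h/\lambda'$. The sequence $b_t=\nabla F(y_t)$, $1\le t\le T$, satisfies
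$$\|g-b\|\le\epsilon Z,\qquad \|b_{t+1}-b_t\|\le h\|z_t\|\ \ (t<T),\qquad \|b_1\|^2\le4h(\mathcal E+\epsilon Z^2).$$
Moreover, $b-H'b$ equals $(1-\lambda')/\lambda'$ times $H'$ applied to the increments of $b$, the first of which is $b_1$. Consequently
$$\|g-H'g\|\le2\epsilon Z+\epsilon'Z+\|b_1\|/\sqrt{\lambda'}\le5\epsilon'Z+2\sqrt{\epsilon'\mathcal E}. \tag{8}$$

Average Lemma 1 over the clients, and use (8) with $\lambda'=\lambda$:
$$\tfrac12Z^2+Y^2\le4\mathcal E+3\epsilon Z^2+Z\sqrt{\mathcal E}+\tfrac14\big(5\epsilon Z+4\sqrt{\mathcal E}\big)^2.$$
For small $c$ this gives $Z^2+Y^2\lesssim\mathcal E$, which proves (a).

For (b), let $h'=\max\{h,\rho^2\}$ and $\lambda'=\lambda\sqrt{h'}$. Identity (5) also holds for $H'$. Averaging it over the clients gives
$$\|H'g\|\le\sqrt{\mathcal E}+Z+2\sqrt{h'}\,Y/\rho.$$
Adding (8), where $\epsilon'\le64\sqrt{h'}/\rho$, yields $\|g\|\lesssim\sqrt{h'\mathcal E}/\rho$. ∎

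### A.4 Proof of Theorem 4: Non-Convex Lower Bound

Identical clients behave as one. With $h=\gamma L$, it suffices to find an $h$-smooth $F$ whose run with $\gamma=1$ has
$$\sum_t\|\nabla F(\theta_t)\|^2\gtrsim h\rho^{-2}\big(F(\theta_1)-\inf F\big).$$
We first prescribe the gradients and then fit $F$ to them.

**Response along one direction.** If $k\le d^{-1/2}$, let $w=\mathbf 1/\sqrt d$ and $\beta=k^2$. Otherwise let $w$ be the first basis vector and $\beta=2/(2d-J+1)$. In both cases $\rho^2\le\beta\le2\rho^2$.

Feed the inputs $a_t=\alpha_tw$. Put $V_t=\langle w,v_t\rangle$, $U_t=\langle w,u_t\rangle$, $V_0=0$ and $V_t^*=\max_{j\le t}V_j$. We claim that if $V_j>V_j^*/4$ for $1\le j\le t$, then $U_t>0$ and
$$|U_t-\beta V_t|\le2\rho^3V_t^*+\rho^2\max_{j\le t}|V_j-V_{j-1}|. \tag{9}$$

In the first case, assume inductively that the entries of $v_t$ differ by at most $2kV_t^*/\sqrt d$. They are then positive, and
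$$kV_t\le\sqrt d\,s_t\le k(V_t+2kV_t^*)\le2kV_t^*.$$
Lowering the $J$ largest entries by $s_t$ leaves a spread no larger than the maximum of $s_t$ and the old spread. This closes the induction, and $U_t=k\sqrt d\,s_t$ gives (9).

In the second case, the first $J$ coordinates are always selected, and entries $2,\dots,J$ of $v_t$ have a common modulus $b_t$. With $k'=(J-1)/d$,
$$U_t=V_t/d+k'b_t,\qquad b_{t+1}=|V_t/d-(1-k')b_t|.$$
Thus $m_t=|b_t-\beta V_t/2|$ satisfies $m_1\le V_1/d$ and $m_{t+1}\le(1-k')m_t+|V_{t+1}-V_t|/d$. Since $|U_t-\beta V_t|=k'm_t$, (9) follows.

**The inputs.** Let $T_0=\lceil2/\beta\rceil$ and
$$\alpha_t=1+G\sin\big(\omega(t-T_0)_+\big),\qquad 0<\omega\le3\rho,\quad 0\le G\le\omega/(16\beta).$$
While $\beta V_j$ and $U_j$ stay in $(0,2]$, the right side of (9) is $O(\rho)$. Sums of the sine over intervals are at most $\pi/\omega$ in modulus. Solving $V_{t+1}=V_t-U_t+\alpha_{t+1}$ and summing by parts gives
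$$|\beta V_t-1+(1-\beta)^t|\le\tfrac\pi{16}\mathbf 1_{t>T_0}+O(\rho).$$
For large $d$, it follows that $U_t<1$ and $V_t$ increases up to time $T_0$. From then on, $\beta V_t$ and $U_t$ lie in $(1/2,3/2)$. By induction, the hypothesis of (9) always holds.

**The loss.** The numbers $X_t=\langle w,\theta_t\rangle$ decrease by $U_t$ per round. Let $F(\theta)=\varphi(\langle w,\theta\rangle)$, where $\varphi'$ linearly interpolates $\varphi'(X_t)=\alpha_t$ for $t\le T+1$. To the right of $X_1$, let $\varphi'=1$. To the left of $X_{T+1}$, let $\varphi'$ go to zero with slope $\pm h$ and stay there.

*Case $\rho^2\le h\le8$.* Let $h_0=\min\{h,1\}$, $\omega=2\sqrt{h_0\beta}$ and $G=\omega/(16\beta)$. The interpolating slopes are at most $2G\omega=h_0/2$, so $F$ is $h$-smooth. Since $|\alpha_t|=O(1/\rho)$, (9) gives
$$\varphi(X_1)-\varphi(X_{t+1})=\sum_{j\le t}\frac{\alpha_j+\alpha_{j+1}}2U_j=\beta\sum_{j\le t}(V_{j+1}-V_j)V_j+O(T)\le\frac\beta2V_{t+1}^2+O(T).$$
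The right side is $O(T)$. Any further drop, between nodes or beyond $X_{T+1}$, is $O(\rho^{-2})$. The sine completes many periods, so $\sum_t\alpha_t^2\gtrsim G^2T\gtrsim hT/\rho^2$, as required.

*Case $h<\rho^2$.* Take $G=0$. Then $\sum_t\alpha_t^2=T$ and the gap is $O(T+1/h)$. Their ratio is $\gtrsim\min\{1,hT\}\ge h/\rho^2$.

*Case $h>8$.* Take $G=0$. On each interval $[X_{t+1},X_t]$ with $hU_t\ge4$, subtract from $\varphi'$ a tent of slope $h$ and area $U_t$ that ends at $X_t$. Then $\varphi$ has equal values at the two ends and dips at most $1/(2h)$ below them.

There are at most $T_0$ other intervals, each with a drop below $4/h$. So the gap is $O(1/(h\rho^2))$, and the ratio is $\gtrsim Th\rho^2\ge h/\rho^2$. ∎

### A.5 Proof of Theorem 5: Cycles

Call $u$ *admissible* for $v$ if it has $J$ nonzero entries of a common modulus $s>0$ and $\langle u,v\rangle=s\|v\|_{(J)}=ds^2$. This means that $u=\mathcal C(v)$ up to the resolution of ties and zeros.

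**Lemma 3.** Let $(x_t,u_t,v_t)$ be periodic, with $x_{t+1}=x_t-u_t$ and $u_t$ admissible for $v_t$. Suppose that the points $x_t$ in a period are distinct. Put $a_t=v_t-v_{t-1}+u_{t-1}$ and $\xi_t=a_t-hx_t$. Suppose that, for all $t,t'$,
$$\|\xi_t-\xi_{t'}\|\le\tfrac h{20}\|x_t-x_{t'}\|,\qquad |\langle\xi_t,x_t-x_{t'}\rangle|\le\tfrac h{20}\|x_t-x_{t'}\|^2. \tag{10}$$
Then $(x_t)$ is an orbit of Fed-EF with $\gamma=1$ on an $\frac h2$-strongly convex, $\frac{3h}2$-smooth function.

*Proof.* Replace $v_t$ by $(1-\epsilon)v_t+\epsilon u_t/k$. This preserves $\|v_t\|_{(J)}$ and removes the ambiguity, so that $u_t=\mathcal C(v_t)$. For small $\epsilon>0$, (10) still holds with $h/10$.

We use the following interpolation theorem (Wells, 1973; Taylor et al., 2017). Finitely many triples $(x_t,\psi_t,\xi_t)$ are the points, values and gradients of an $\ell$-smooth function if, for all pairs,
$$\psi_{t'}\le\psi_t+\tfrac12\langle\xi_t+\xi_{t'},x_{t'}-x_t\rangle+\tfrac\ell4\|x_t-x_{t'}\|^2-\tfrac1{4\ell}\|\xi_t-\xi_{t'}\|^2.$$
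This holds with $\psi_t=0$ and $\ell=h/2$, because $\frac18-\frac1{200}>\frac1{10}$. Take $F=\frac h2\|x\|^2+\psi$, and start at $x_t$ with accumulator $v_{t-1}-u_{t-1}$. ∎

**Conventions.** Fix a large even constant $M$, and then take $d$ large. Hidden constants do not depend on $M$, and $o(1)$ is uniform in $J$.

Rounds are indexed by half-integers, and the period is $4N$. For two rounds $t,t'$, let $\tau\ge1$ be their cyclic distance, and put $\Delta x=x_t-x_{t'}$ and $\Delta\xi=\xi_t-\xi_{t'}$. Coordinates not mentioned are zero.

We split $\xi$ into at most three parts and prove (10) for each, with $O(h/\sqrt M)$ in place of $h/20$. For large $M$ this proves the theorem.

Let $\vartheta\approx0.86$ solve $\vartheta\tan\vartheta=1$. Put $\omega=2\vartheta/N$ and $S_0(t)=\cos(\omega t-\vartheta)$. Let $S$ be the $N$-periodic function that equals $S_0$ on $[0,N]$. It is even, and $\frac12<\cos\vartheta\le S\le1$. We call the multiples of $N$ *corners*.

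#### Case 1: $J\le M^2\sqrt d$

Let $B=\lfloor d/(2J)\rfloor$. Choose a multiple $N$ of $B$ such that
$$h:=\frac{4\sin^2(\omega B/2)}{kB}=(1+o(1))Mk.$$
Then $B/N=o(1)$. We use two pools, each made of $B$ blocks of $J$ equal coordinates. We describe the first pool; the second copies it with delay $N$.

**Moves.** Block $r\in\{\frac12,\dots,B-\frac12\}$ has $u=S(t)$ at the times $t=r,r+B,\dots$ below $N$. Such a move takes it from $p(t-B/2)$ to $p(t+B/2)$, where
$$p(t)=\frac{\sin(\vartheta-\omega t)}{2\sin(\omega B/2)},\qquad h\,p(t+B/2)=\frac{S_0(t+B)-S_0(t)}{kB}.$$
The move is undone at time $3N-t$. At every move we set $v=u/k$. Exactly one block moves per round, so admissibility only requires $k|v_t|\le S(t)$ on the waiting blocks.

**Short waits.** Between consecutive moves in the same direction, take $a$ constant. The identity above gives $\xi=O(1/B)=O(k)$. Also, $k|v|$ lies below a chord of $S$ on an interval where $S$ is concave.

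**Long waits.** Consider the wait from the last downward move $t_1\in(N-B,N)$ to $t_2=3N-t_1$. The other long wait is the same with signs reversed. The required sum of the inputs is
$$-2S(t_1)/k+S(t_1)=-2\cos\vartheta/k+O(hN).$$
The sum of $hx$ is $-2\vartheta\sin\vartheta/k+O(hN)$. The leading terms agree by the choice of $\vartheta$. So we may take $\xi$ to be a tent in time, of height $O(h)$, supported on the middle half of $(N,2N)$.

In the first and last $B$ rounds of the wait, $k|v|$ is at most the chord of $S_0$ over $[t_1,t_1+B]$, or its mirror image. It is therefore at most $S$. In between, $v$ is monotone, because $|x|\to\infty$ while $\xi=O(h)$. There, $k|v|\le S_0(t_1+B)\le\cos\vartheta\le S$.

**Separation.** The two pool sums run around a square at a speed between $J/2$ and $J$. Hence $\|\Delta x\|_1\gtrsim J\tau$ and $\|\Delta x\|^2\gtrsim J\tau^2/B$. For $\tau\le B$, the $\tau$ blocks that move are distinct. Altogether,
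$$\|\Delta x\|^2\gtrsim J(\tau+\tau^2/B).$$

**Checking (10).** The short-wait part of $\xi$ has entries $O(k)$, which change only when their block moves. So $\|\Delta\xi\|\lesssim k\sqrt{J\tau}$ and $|\langle\xi,\Delta x\rangle|\lesssim kJ\tau$. This is (10) with constant $O(h/M)$.

The tent part has $\|\Delta\xi\|\lesssim\sqrt{JB}\,h\tau/N$. Its inner product with $\Delta x$ vanishes unless $\tau\gtrsim N$, and is always $O(hJ\tau)$. This is (10) with constant $O(hB/N)=o(h)$.

#### A planar orbit for the remaining cases

Identify the first two coordinates with $\mathbb C$. For $0\le t<N$, put $D(t)=1+\mathrm i$ and
$$X(t)=\frac{1+\mathrm i}\omega\big(\sin(\vartheta-\omega t)+\mathrm i\sin\vartheta\big),\qquad V(t)=(1+\mathrm i)\big(S(t)+\mathrm i(\omega t-\vartheta)\sin\vartheta\big).$$
Extend all three functions so that a shift by $N$ multiplies them by $\mathrm i$. Since $\vartheta\sin\vartheta=\cos\vartheta$, both $X$ and $V$ are continuous. They satisfy
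$$X'=-SD,\qquad V'=\omega^2X,\qquad \|V\|_1=2S.$$
Both entries of $V(t)$ have the signs of $D(t)$ and modulus at least $\omega\sin\vartheta\cdot\operatorname{dist}(t,N\mathbb Z)$.

For an integer $B$ specified in each case, define $\Lambda$ and $h$ by
$$h=\Lambda\omega^2,\qquad 2\Lambda+\tfrac12(J-2)(1+hB)=d.$$
Choose $N$ so that $h=(1+o(1))M/\sqrt d$. Then $\Lambda=\Theta(d)$, $N=\Theta(d^{3/4}/\sqrt M)$ and $\omega=o(h)$. The planar part of $x_t$ will run around a square, so $\|\Delta x\|\gtrsim\tau$.

By a *code* we mean a list of sign vectors, any two of which differ in between a quarter and three quarters of their entries. By Hoeffding's inequality, codes with $d$ words of any length at least $\sqrt d$ exist for large $d$.

#### Case 2: $J>d/(2M)$

Take $B=1$, $N$ even and $s_t=S(t)$. In the plane, let $u_t=s_tD(t)$ and $v_t=\Lambda V(t)$, with $x_t=X(t)+O(1)$. The planar part of $\xi_t$ is then $O(1)$.

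Divide the next $J-2$ coordinates into four nearly equal groups $r=0,1,2,3$. Give each group code words $\chi^l$, $0\le l<N/2$, extended by $\chi^{l+N/2}=-\chi^l$. In the four rounds starting at $4l+r+\frac12$, group $r$ takes the successive values
$$u_t=s_t\chi^l\cdot(1,-1,-1,1),\qquad v_t=s_t\chi^l\cdot(0,-1-h,-h,1).$$
The net displacement of a coordinate over these rounds is $O(\omega^2)$, or $O(\omega)$ across a corner. Over a period it is exactly zero, by the sign reversal. So we may take, entrywise,
$$x_t=s_t\chi^l\cdot(0,-1,0,1)+O(\omega).$$
Substitution shows that these entries of $\xi_t$ are $O(\omega)$. Their total norm is $O(\omega\sqrt d)=o(1)$.

The four groups are in different phases, so $\|v_t\|_1=ds_t+O(1)$. Rescale the planar part of $v_t$ by $1+O(1/d)$ to get equality. Now $u_t$ is admissible, and $\|\xi_t\|=O(1)$.

At time $t$, some group is at $-s_t\chi^l$, up to $O(\omega)$ per entry. If $\tau\le N$, then at time $t'$ that group is near $0$, near $s_{t'}\chi^l$, or near $\pm s_{t'}$ times another code word. Hence $\|\Delta x\|\gtrsim\sqrt J$. For $\tau>N$, the plane gives the same bound. So (10) holds with constant $O(1/\sqrt J)=O(h/\sqrt M)$.

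#### Case 3: $M^2\sqrt d<J\le d/(2M)$

Take $B=\lfloor d/(2MJ)\rfloor$ and $Q=MB$, and let $N$ be a multiple of $2Q$. Then
$$JB=\Theta(d/M),\qquad hQ\le1/M,\qquad \omega+1/J=O(h/M^3).$$
Let $s_t$ be the piecewise linear interpolation of $S$ at the multiples of $Q$. Then $s_t-S(t)$ is $O(Q^2\omega^2)$, with increments $O(Q\omega^2)$.

**The plane.** Let $\zeta(t)=-\frac{Q\cos\vartheta}{2\pi}\sin(2\pi t/Q)$, and set
$$u_t=s_tD(t),\qquad v_t=\Lambda V(t)+\big(\zeta(t)+s_t/2\big)D(t).$$
Since $\Lambda\omega\to\infty$ and $|\zeta(t)|\le\operatorname{dist}(t,N\mathbb Z)$, both entries of $v_t$ have the signs of $D(t)$ and modulus above $1$.

We may take $x_t=X(t)+O(1+Q^2\omega)$. Then
$$\xi_t=\int_{t-1}^t(S+\zeta')D+O\big(h(1+Q^2\omega)\big). \tag{11}$$
The integrand vanishes at the corners, so it is bounded and $O(1/Q)$-Lipschitz. The remainder is $O(h\sqrt J/M)$.

Each of the other $J-2$ selected entries of $v_t$ will have modulus
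$$\nu_t=\frac{ds_t-2\Lambda S(t)-2\zeta(t)-s_t}{J-2}=\frac{1+hB}2s_t+O(Q/J).$$
The selected moduli then sum to $ds_t$. We have $0<\nu_t<s_t$, and the increments of $\nu_t$ are $O(h/M^3)$.

**Excursions.** For each $r\in\{0,\dots,Q-1\}$, reserve $m_r$ pairs of coordinates. Here $m_r$ is $(J-2)/2$, rounded up or down according to the parity of $\lfloor r/B\rfloor$. This uses at most $JQ\le d/2$ coordinates.

At time $t=lQ+r+\frac12$, one member of each of these pairs *departs*, with $u=s_t$ and $v=\nu_t$. It *returns* at time $t+B$, with $u=-s_{t+B}$ and $v=-\nu_{t+B}$. Since $M$ is even, exactly $J-2$ of the reserved coordinates move in each round.

A sign vector $\chi^l$ chooses the departing members. Take the $\chi^{2l}$, $0\le l<N/Q$, from a code, and set $\chi^{2l+1}=-\chi^{2l}$ and $\chi^{l+2N/Q}=-\chi^l$. The first rule makes every rest last between $Q-B$ and $3Q$ rounds. By the second, the displacement of a coordinate over a period is
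$$\sum_{0\le l<2N/Q}\big(s_{lQ+r+B+1/2}-s_{lQ+r+1/2}\big)=0.$$
Indeed, by piecewise linearity and periodicity, both sums equal the sum of the node values.

Partial sums of the displacements are $O(B\omega N/Q)=O(1/M)$. So we may take $x=O(1/M)$ at rest, and $x=-s_t+O(1/M)$ while away after a departure at time $t$.

**Admissibility.** Between consecutive moves of a coordinate, take its input $a$ constant. While it is away,
$$a=-\frac{\nu_{t+B}+\nu_t-s_t}B=-hs_t+O(h/M^2).$$
During a rest from $t_1$ to $t_2$,
$$a=\frac{\nu_{t_2}+\nu_{t_1}-s_{t_1}}{t_2-t_1}=\frac{hBs_{t_1}}{t_2-t_1}+O(h/M^3)=\Theta(h/M).$$
In both cases $v$ keeps its sign, and $|v|$ grows faster than $\nu_t$ can change until it meets $\nu_t$ at the next move. So waiting entries have modulus at most $\nu_t$, and $u_t$ is admissible. On these coordinates, each entry of $\xi$ is $O(h/M)$ and changes only when its coordinate moves.

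**Separation.** Let $\tau_B=\min\{\tau,B\}$. We claim that
$$\|\Delta x\|^2\gtrsim\tau^2+J\tau_B.$$
For $\tau>N$, the plane suffices. Otherwise let $t'=t+\tau$, and consider the departures in the last $\tau_B$ rounds before $t'$. These coordinates are away at $t'$. At time $t$, each of their families either had no member away or had the members chosen by an earlier word. That word differs from the current one in at least a quarter of its entries, which proves the claim.

**Checking (10).** There are three parts.

- *Excursions.* At most $MJ\tau_B$ entries of $\xi$ change, so $\|\Delta\xi\|\lesssim h\sqrt{J\tau_B/M}$. On these coordinates $\|\Delta x\|_1\lesssim J\tau_B$, so $|\langle\xi,\Delta x\rangle|\lesssim hJ\tau_B/M$.
- *The integral in (11).* It changes by $O(\min\{\tau/Q,1\})$, which is $O(\|\Delta x\|/\sqrt{JB})$. Its inner product with $\Delta x$ is $O(\tau)$, while $\|\Delta x\|^2\gtrsim\tau\min\{J,\sqrt{JB}\}$. Both $1/J$ and $1/\sqrt{JB}$ are $O(h/\sqrt M)$.
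- *The remainder in (11).* It is $O(h\sqrt J/M)$, and $\|\Delta x\|\gtrsim\sqrt J$.

Each part satisfies (10) with constant $O(h/\sqrt M)$.

In all three cases $8\rho\le h\le2M^3\rho$, so Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 1: Direct Compression

If $k\gamma L\ge2$, take $f=\frac L2\|\theta\|^2$ and start at the indicator of the first $J$ coordinates. Each round multiplies the iterate by $1-k\gamma L\le-1$.

Otherwise, take $f=\frac\mu2\|\theta\|^2$ and $b=\gamma\mu$, so that $kb<2/\kappa\le1/2$. Start at $(1,p,\dots,p,0,\dots,0)$, with $J-1$ entries equal to $p$. The quantization step is $s=b(1+(J-1)p)/d$.

By continuity, some $p\in(0,1)$ satisfies $s=2p/(1+p)$. For this $p$, every round multiplies the first entry by $1-s$ and the others by $-(1-s)$. Since $p\le s$, we have $s\le b/d+kbs$. Hence $s\le2b/d\le4/(\kappa kd)$. ∎
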